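\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\Lam}{\Lambda}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Pid}{\Pi^{\rm d}}
\newcommand{\lead}{\widehat{\Pi}}

\begin{document}

\title{On the Least Dimension of a Canonical Dual Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The triality theory of Gao and Wu applies to a function on $\R^n$ written as a quadratic plus a convex function of $m$ quadratics. Its double-min duality holds in the strong form only for $m=n$. We ask how small $m$ can be when the whole representation may be chosen freely. A $C^2$ function has such a representation if and only if it has a quadratic minorant, and then $m=n+1$ is enough. The main result is a matching lower bound. For a generic polynomial of even degree $d\ge6$ in any number of variables, or of degree $4$ in $n\ge40$ variables, every representation with $m\le n$ has $m=n$ and an affine inner map. If the leading form of such a polynomial is positive but not convex, then $m\ge n+1$ is necessary, and no choice of representation gives the strong double-min duality. The lower bound fails for quartics with $n\le2$. When the convex function must be a polynomial, we find all pairs $(n,d)$ for which every polynomial with a positive definite leading form is representable, and we give an open set of representable quartics that need $m\ge n^2/12$.
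\end{abstract}

\section{Introduction}

We consider the problem of finding the extrema of a function of the form
\begin{equation}\label{P}
(\mathcal P):\quad {\rm ext}\,\bigl\{\Pi(x)=V(\Lam(x))+q(x)\;|\;x\in\R^n\bigr\},
\end{equation}
where $V$ is convex, $q$ is quadratic, and the \emph{geometrical operator} $\Lam:\R^n\to\R^m$ has quadratic components, called \emph{measures}. The canonical dual of $(\mathcal P)$ is a problem in $m$ variables. One function $\Pi$ can be written in the form (\ref{P}) in many ways, and $m$ depends on the choice.

Let $P_d$ be the space of real polynomials of degree at most $d$ on $\R^n$. The \emph{leading form} $\lead$ of $\Pi\in P_d$ is its homogeneous part of degree $d$. We write $P_d^+$ for the set of $\Pi\in P_d$ with $\lead(x)>0$ for all $x\ne0$.

\begin{definition}[Canonical Form]
A \emph{canonical form} of $\Pi:\R^n\to\R$ with $m$ measures is an identity $\Pi=V\circ\Lam+q$, where $\Lam\in(P_2)^m$, $q\in P_2$, and $V$ is a real convex function on $\conv\Lam(\R^n)$. The form is called
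\begin{itemize}
\item \emph{regular} if $V\in C^2(\R^m)$ and $\nabla^2V\succ0$ everywhere;
\item \emph{polynomial} if $V$ is a polynomial, of any degree, that is convex on $\R^m$;
\item \emph{geometrically linear} if $\Lam$ is affine.
\end{itemize}
The least $m$ over all canonical forms is denoted by $m_*(\Pi)$, and the least $m$ over polynomial forms by $m_{\rm pol}(\Pi)$. The value is $\infty$ if there is no such form.
\end{definition}

Representations of this kind go back to the work of Gao and Strang on large deformations \cite{GS}, and they are the starting point of canonical duality theory \cite{GaoBook}. The double-min statement of the associated triality theory is false without further conditions \cite{VZ}. Gao and Wu \cite{GW} showed that the deciding condition is one of dimension. At nondegenerate critical points, the statement holds in its strong form when $m=n$, and only on suitable subspaces when $m\ne n$. Z\u{a}linescu \cite{Z} later gave a systematic treatment of these statements and their hypotheses.

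These works take $V$, $\Lam$ and $q$ as given. The existence of a canonical form is Assumption (A2) of \cite{GW}, and Section 6 of that paper stresses both the freedom in choosing $\Lam$ and the importance of choosing it well. This suggests a way to improve the theory: one might reach the strong case $m=n$ for a general problem by a better choice of the canonical form.

The purpose of this paper is to show that this cannot be done, and that the shortfall is exactly one measure. We know of no earlier lower bound on $m$ that holds for all convex $V$. The closest classical results concern $V(\xi)=|\xi|^2$: Hilbert's theorem \cite{H} and the dimension counts for the length of a sum of squares \cite{CLR}. Those counts do not apply directly here, because $V$ ranges over an infinite-dimensional cone. In the other direction, it is known from generalized convexity that a continuous function with a quadratic minorant is a supremum of paraboloids \cite{DK}. This gives a canonical form with $n+1$ measures, in which $V$ need not be smooth or finite on $\R^{n+1}$. For smooth convex extension from compact sets, see \cite{Gh,Y}.

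Section 2 recalls the part of the triality theory that we need. Section 3 constructs a regular form with $n+1$ measures for every $C^2$ function with a quadratic minorant. Section 4 proves the lower bound for generic polynomials of even degree $d\ge6$, and of degree $4$ when $n\ge40$. Section 5 treats polynomial forms. An explicit function with $m_*=n+1$ is given in Section 6, and the last section lists what remains open.

\section{Canonical Duality, Triality, and the Dimension Problem}

Consider a regular canonical form. After absorbing constants into $V$, we may write
\[
\Lam_k(x)=\half\la x,B^kx\ra+\la b_k,x\ra,\qquad q(x)=\half\la x,Ax\ra-\la f,x\ra
\]
with symmetric matrices $A$ and $B^k$. Put $G(\vs)=A+\sum_k\vs_kB^k$ and $F(\vs)=f-\sum_k\vs_kb_k$. The canonical dual function is
\[
\Pid(\vs)=-\half\la G(\vs)^{-1}F(\vs),F(\vs)\ra-V^*(\vs),
\]
where $V^*$ is the conjugate of $V$. We consider it on the open set of $\vs\in\nabla V(\R^m)$ with $\det G(\vs)\ne0$. The part of this set where $G(\vs)\prec0$ is denoted by $\mathcal S_a^-$.

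Let $\bar x$ be a critical point of $\Pi$, and suppose that $\bar\vs=\nabla V(\Lam(\bar x))$ lies in $\mathcal S_a^-$. Then $\bar\vs$ is a critical point of $\Pid$. With the Jacobian $J=D\Lam(\bar x)\in\R^{m\times n}$, the two Hessians are \cite{GW,Z}
\[
\nabla^2\Pi(\bar x)=G+J^T(\nabla^2V)J,\qquad
\nabla^2\Pid(\bar\vs)=-JG^{-1}J^T-(\nabla^2V)^{-1}.
\]
We call $(\bar x,\bar\vs)$ a \emph{double-min pair} if both points are local minimizers. The first Hessian is negative definite on $\ker J$, and the second on $\ker J^T$. Therefore
\begin{equation}\label{dm}
\text{a regular form can have a double-min pair only if } m=n.
\end{equation}

There is one easy way to obtain $m=n$. If $\nabla^2\Pi$ is bounded below, take
\begin{equation}\label{lin}
\Lam(x)=x,\qquad V(\xi)=\Pi(\xi)+\half K|\xi|^2,\qquad q(x)=-\half K|x|^2
\end{equation}
with $K$ large. This form is regular and geometrically linear. The matrix $G$ is constant, and $\Pid$ is Toland's dual of a difference of convex functions \cite{T}. The question is whether nonlinear operators make the case $m=n$ substantially larger than (\ref{lin}).

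\section{Canonical Forms with $n+1$ Measures}

With one extra measure, Assumption (A2) reduces to a growth condition.

\begin{theorem}[Universal Canonical Form]\label{univ}
A function $\Pi\in C^2(\R^n)$ has a canonical form if and only if it is bounded below by an element of $P_2$. In this case it has a regular form with
\[
m=n+1,\qquad \Lam(x)=(x,\half|x|^2),\qquad q=0,
\]
in which $G(\vs)\prec0$ for every $\vs\in\nabla V(\R^{n+1})$.
\end{theorem}

\begin{proof}
A real convex function on a convex subset of $\R^m$ has an affine minorant. Hence a canonical form gives a minorant of $\Pi$ in $P_2$.

Conversely, choose $\kappa\ge0$ such that $\widetilde\Pi=\Pi+\kappa(1+\half|x|^2)$ is positive. Choose points $a_i$ with $|a_i|\to\infty$ whose open unit balls cover $\R^n$. Let $\theta\ge0$ be a smooth function that is positive exactly on the open unit ball, and set
\[
u_i(x)=\theta(x-a_i)\left(\frac{\widetilde\Pi(x)}{\sum_j\theta(x-a_j)^3}\right)^{1/3}.
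\]
These functions are nonnegative, of class $C^2$ and compactly supported, and $\sum_iu_i^3=\widetilde\Pi$.

Let $\omega$ be a smooth, bounded, nondecreasing function on $[0,\infty)$ with $\omega(t)=t$ on $[0,1]$ and $\omega(t)\le t$ everywhere. Put $\psi(z)=\int_0^{|z|}\omega(t)\,dt$. Then $\psi$ is smooth and convex and grows at most linearly. Moreover $\psi(z)\le\half|z|^2$, with equality for $|z|\le1$. Choose $K_i>\sup\|\nabla^2u_i\|$, and define for $(y,s)\in\R^n\times\R$
\[
U_i(y,s)=u_i(y)+K_i\bigl[\psi(y-a_i)-s+\la a_i,y\ra-\half|a_i|^2\bigr].
\]
The function $U_i$ is convex, since $\nabla^2\psi(y-a_i)=I$ on the support of $u_i$.

At $(y,s)=\Lam(x)$ the bracket equals $\psi(x-a_i)-\half|x-a_i|^2$. This is zero on the support of $u_i$ and nonpositive elsewhere. Thus $(U_i)_+\circ\Lam=u_i$, where $t_+=\max(t,0)$. On a fixed bounded set of pairs $(y,s)$ and for all large $i$, we have $u_i(y)=0$, and the bracket is at most $C(1+|a_i|)-\half|a_i|^2<0$. Hence the sum in
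\[
V(y,s)=\sum_i\bigl(U_i(y,s)\bigr)_+^3+\exp\bigl(\half|y|^2-s\bigr)-1-\kappa(1+s)
\]
is locally finite.

The function $t_+^3$ is $C^2$, convex and nondecreasing, and the exponential term has a positive definite Hessian. So $V\in C^2(\R^{n+1})$ and $\nabla^2V\succ0$. By construction $V\circ\Lam=\Pi$. Finally, $G(\vs)=\vs_{n+1}I$, and $\partial V/\partial s<0$ everywhere.
\end{proof}

\begin{remark}\rm
In this form every critical point of $\Pi$, including any global minimizer, has its dual point in $\mathcal S_a^-$. So membership in $\mathcal S_a^-$ does not by itself single out the largest local extrema.
\end{remark}

\section{Rigidity for the Case $m\le n$}

In this section $\Lam\in(P_2)^n$. The case $m<n$ is included by adding zero components. We shall use the midpoint identity
\begin{equation}\label{mid}
\Lam(c+v)-\Lam(c-v)=2\,D\Lam(c)\,v,
\end{equation}
which is familiar from the quadratic case of the Jacobian conjecture \cite{BCW}. A point is \emph{nonsingular} if $\det D\Lam\ne0$ there. We write $\B_\rho$ for the closed ball of radius $\rho$ about the origin.

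\begin{definition}[Folded Operator]
The operator $\Lam$ is \emph{folded} if there is a smooth diffeomorphism $\sigma:O\to O'$ between disjoint nonempty open subsets of $\R^n$ such that $\Lam\circ\sigma=\Lam$ on $O$.
\end{definition}

If two distinct nonsingular points have the same image, then $\Lam$ is folded by the inverse function theorem. It is also folded if $\det D\Lam\equiv0$: apply the constant rank theorem near a point of maximal rank and translate along the fibres. In particular, $\Lam$ is folded whenever $m<n$.

The argument has two parts. Convexity and growth exclude nonlinear operators that are not folded. A dimension count, which makes no use of convexity, excludes folded ones.

\begin{lemma}\label{unfold}
Suppose that $\Lam$ is not folded, that $V$ is convex on $\conv\Lam(\R^n)$, and that
\begin{equation}\label{growth}
a|x|^d-b\le V(\Lam(x))\le b\,(1+|x|^d)\qquad\forall x\in\R^n
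\end{equation}
for some $a,b,d>0$. Then $\Lam$ is affine and invertible.
\end{lemma}

\begin{proof}
We first show that $\Lam(\R^n)$ is dense. Since $\det D\Lam\not\equiv0$, there are an integer $\delta$ and a proper algebraic set $Z\subset\mathbb C^n$ such that each point outside $Z$ has exactly $\delta$ complex preimages, all nonsingular (see \cite[Lecture 7]{Ha}). The set $\Lam(\R^n)$ has interior points, so it contains a point outside $Z$. This point has exactly one real preimage, because $\Lam$ is not folded. Nonreal preimages of a real point come in conjugate pairs, so $\delta$ is odd. Hence every point of $\R^n\setminus Z$ has a real preimage.

Let $k$ be the dimension of the span of the quadratic parts of the components of $\Lam$. It suffices to show that $k=0$, so suppose that $k\ge1$. After an invertible affine change in the target, the first $n-k$ components are linear forms. They are independent because $\det D\Lam\not\equiv0$. A linear change in the source, which only affects $a$ and $b$, now gives
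\[
x=(y,z)\in\R^{n-k}\times\R^k,\qquad\Lam(x)=(y,\Lam'(x)).
\]
The quadratic part $Q$ of $\Lam'$ has linearly independent components. For $t\ge1$ put
\[
\Lam_t(x)=\bigl(y,\,t^{-2}\Lam'(tx)\bigr),\qquad V_t(y,\eta)=t^{-d}\,V(ty,t^2\eta).
\]
Then $V_t(\Lam_t(x))=t^{-d}V(\Lam(tx))$ satisfies (\ref{growth}) with the same constants. The operator $\Lam_t$ is not folded and has dense range. It depends polynomially on $1/t$, and its limit as $t\to\infty$ is $\Lam_\infty(x)=(y,Q(x))$.

By convexity, $V_t\le2b$ on $C_t=\conv\Lam_t(\B_1)$. Hence $\Lam_t(x)\in C_t$ implies $|x|\le\rho:=(3b/a)^{1/d}$. The convex set $C_t$ has interior points, so the range of $\Lam_t$ is dense in it. Since $\Lam_t(\B_\rho)$ is compact, we obtain $C_t\subset\Lam_t(\B_\rho)$. The radius $\rho$ does not depend on $t$, and therefore
\begin{equation}\label{incl}
\conv\Lam_\infty(\B_1)\subset\Lam_\infty(\B_\rho).
\end{equation}

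The midpoint of $\Lam_\infty(x)$ and $\Lam_\infty(-x)$ is $(0,Q(x))$. By (\ref{incl}), the range of $z\mapsto Q(0,z)$ thus contains $\conv Q(\B_1)$. This convex set contains $0$ and spans $\R^k$, so it has interior points. By Sard's theorem, $D_zQ(0,z_0)$ is invertible for some $z_0$, and necessarily $z_0\ne0$. Then $(0,z_0)$ and $(0,-z_0)$ are distinct nonsingular points of $\Lam_\infty$ with the same image. By the implicit function theorem, $\Lam_t$ also has two such points for large $t$. So $\Lam_t$ is folded, which is a contradiction.
\end{proof}

We call a subset of $P_d$ \emph{thin} if it is contained in a proper algebraic subset. A property is \emph{generic} if it holds outside a thin set. The following facts on semialgebraic sets are standard \cite{BCR}. A set defined by a first-order formula over $\R$ is semialgebraic. The dimension of a semialgebraic family is at most the dimension of its base plus the largest dimension of a fibre, and semialgebraic maps do not increase dimension. A semialgebraic set of less than full dimension is thin, and so is the boundary of any semialgebraic set.

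Let $I_d(\Lam)$ be the space of polynomials in $P_d$ that are constant on each real fibre of $\Lam$, and let $e_d(\Lam)$ be its codimension in $P_d$. If $d\ge2$ and $\Pi\in P_d$ has a canonical form with operator $\Lam$, then $\Pi\in I_d(\Lam)+P_2$.

\begin{lemma}\label{count}
Let $d\ge2$. The union of the spaces $I_d(\Lam)+P_2$, over all $\Lam\in(P_2)^n$ such that
\begin{equation}\label{big}
e_d(\Lam)>\half n(n+1)^2,
\end{equation}
is thin.
\end{lemma}

\begin{proof}
The space $P_2/\R$ has dimension $N=n(n+3)/2$. The space $I_d(\Lam)$ depends only on the span $U\subset P_2/\R$ of the components of $\Lam$. Fix $j=\dim U\le n$. Then $U$ varies in a Grassmannian of dimension $j(N-j)$. Since $I_d(\Lam)$ contains the constants and the components of $\Lam$, the space $I_d(\Lam)+P_2$ has codimension at least $e_d(\Lam)-(N-j)$.

The pairs $(U,\Pi)$ that satisfy (\ref{big}) and $\Pi\in I_d(\Lam)+P_2$ therefore form a semialgebraic set of dimension less than
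\[
\dim P_d-\half n(n+1)^2+(j+1)(N-j).
\]
Since $N\ge2n$, the last term is nondecreasing in the integer $j\le n$. At $j=n$ it equals $\half n(n+1)^2$. So the projection of this set to $P_d$ is thin.
\end{proof}

\begin{lemma}\label{six}
If $\Lam$ is folded and $d\ge6$, then (\ref{big}) holds.
\end{lemma}

\begin{proof}
Some coordinate $x_i$ differs from $x_i\circ\sigma$ on a nonempty open set. If both $g$ and $x_ig$ are constant on the fibres of $\Lam$, then $g$ vanishes on that set, so $g=0$. Hence $x_iI_{d-1}(\Lam)\cap I_d(\Lam)=\{0\}$, which gives $e_d\ge\dim I_{d-1}(\Lam)$. Also $P_{d-1}/I_{d-1}(\Lam)$ embeds in $P_d/I_d(\Lam)$, which gives $e_d\ge\dim P_{d-1}-\dim I_{d-1}(\Lam)$. Adding the two bounds, we obtain
\[
2e_d(\Lam)\ge\dim P_{d-1}\ge\binom{n+5}{5}.
\]
Finally,
\[
\binom{n+5}{5}-n(n+1)^2=\frac{n+1}{120}\,\bigl[n^2(n^2+14n-49)+34n+120\bigr].
\]
The bracket equals $120$ for $n=1,2$, and $n^2+14n-49>0$ for $n\ge3$.
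\end{proof}

For quartics, (\ref{big}) can fail when $\sigma$ is a reflection. The next lemma treats reflections separately.

\begin{lemma}\label{four}
Let $n\ge40$. There is a thin set $E_0\subset P_4$ such that every folded $\Lam$ satisfies either (\ref{big}) with $d=4$ or $I_4(\Lam)+P_2\subset E_0$.
\end{lemma}

\begin{proof}
Put $s=n-10$. Let $E_0$ consist of those $\Pi\in P_4$ for which there is an $s$-dimensional subspace $S\subset\R^n$ with one of the following properties:
\begin{itemize}
\item[(a)] for some $c\in\R^n$, we have $D^3\Pi(c)[v,v,v]=0$ for all $v\in S$;
\item[(b)] for some $h\ne0$, we have $\la\nabla\lead(v),h\ra=0$ for all $v\in S$.
\end{itemize}
For fixed $(S,c)$ or $(S,h)$, the left-hand side defines a linear map from $P_4$ onto the cubic forms on $S$. Each property thus imposes $\binom{s+2}{3}$ independent linear conditions. The data depend on $10s+n=11s+10$ parameters, and $\binom{s+2}{3}>11s+10$ for $s\ge30$. Hence $E_0$ is thin.

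Now let $\Lam$ be folded. Fix $x\in O$, and put $x'=\sigma(x)$ and $T=D\sigma(x)$. Suppose that $\phi$ is a quartic form such that $g=\phi(\cdot-x')$ belongs to $I_4(\Lam)$. Then
\[
g(x+v)=g(\sigma(x+v))=\phi(Tv)+O(|v|^5).
\]
The left-hand side is a polynomial in $v$ whose quartic part is $\phi(v)$. Thus $\phi=\phi\circ T$. It follows that $e_4(\Lam)$ is at least the rank $r$ of the map $\phi\mapsto\phi-\phi\circ T$ on quartic forms. We distinguish two cases.

\begin{itemize}
\item There are linear forms $\ell_1,\dots,\ell_6$ such that the twelve forms $\ell_i$, $\ell_i\circ T$ are independent.
\end{itemize}
Let $Y$ be the common kernel of the forms $\ell_i\circ T$. Then $\dim Y=n-6$, and the $\ell_i$ remain independent on $Y$. If $\phi$ lies in the ideal generated by the $\ell_i$, then $\phi-\phi\circ T=\phi$ on $Y$. Counting the quartic forms in this ideal on $Y$ gives
\begin{equation}\label{r1}
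r\ge\binom{n-3}{4}-\binom{n-9}{4}=\sum_{j=4}^{9}\binom{n-j}{3}.
\end{equation}

\begin{itemize}
\item There are no such six forms.
\end{itemize}
Take a maximal family $\{\ell_i\}$ for which all the forms $\ell_i$, $\ell_i\circ T$ are independent, and let $L$ be the span of these forms. Then $\dim L\le10$. By maximality, each linear form $\ell\notin L$ satisfies $\ell\circ T\equiv\mu(\ell)\,\ell\pmod L$ for some real $\mu(\ell)$. If $\ell$ and $\ell'$ are independent modulo $L$, then $\mu(\ell)=\mu(\ell+\ell')=\mu(\ell')$. Since $L$ has codimension at least two, $\mu$ is constant. The forms outside $L$ span all linear forms, so $T-\mu I$ has rank at most $10$. Choose an $s$-dimensional subspace $S\subset\ker(T-\mu I)$.

If $\mu\ne\pm1$, then $\phi-\phi\circ T=(1-\mu^4)\phi$ on $S$, with $\mu^4\ne1$. Hence
\begin{equation}\label{r2}
r\ge\binom{s+3}{4}=\binom{n-7}{4}.
\end{equation}
At $n=40$, the right-hand sides of (\ref{r1}) and (\ref{r2}) are $34580$ and $40920$, while $\half n(n+1)^2=33620$. After division by $n(n+1)^2$, both right-hand sides increase with $n$. So either bound implies (\ref{big}).

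It remains to treat $\mu=\pm1$. Write $x=c+h$ and $x'=c-h$, where $h\ne0$. Put $J=D\Lam(c)$ and $Hv=D^2\Lam[h,v]$. Then $Jh=0$ by (\ref{mid}), and differentiating $\Lam\circ\sigma=\Lam$ at $x$ gives
\begin{equation}\label{JH}
(J-H)\,T=J+H.
\end{equation}
Let $\Pi=W+q$ with $W\in I_4(\Lam)$ and $q\in P_2$.

If $\mu=-1$, then (\ref{JH}) gives $Jv=0$ for $v\in S$. By (\ref{mid}), $W(c+v)=W(c-v)$ on $S$, and (a) follows.

If $\mu=1$, then (\ref{JH}) gives $Hv=0$ for $v\in S$, so that $D\Lam(c+v)h=Jh+Hv=0$. By (\ref{mid}), $W(c+v+th)$ is even in $t$. Hence $\la\nabla W(c+v),h\ra=0$ on $S$. The cubic part of this identity in $v$ is (b). In both cases $\Pi\in E_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Rigidity Theorem]\label{rigid}
Let $d$ be even, and suppose that either $d\ge6$, or $d=4$ and $n\ge40$. There is a thin set $E\subset P_d$ such that the following statements hold for all $\Pi\in P_d\setminus E$.
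\begin{enumerate}
\item Every canonical form of $\Pi$ with $m\le n$ has $m=n$ and is geometrically linear.
\item The least number of measures is
\[
m_*(\Pi)=\begin{cases}
n&\text{if $\lead$ is convex},\\
n+1&\text{if $\lead$ is nonnegative but not convex},\\
\infty&\text{if $\lead$ takes a negative value},
\end{cases}
\]
and the finite values are attained by regular forms.
\item If $\lead$ is not convex, then no regular canonical form of $\Pi$ has a double-min pair.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{count}, \ref{six} and \ref{four}, the union of $I_d(\Lam)+P_2$ over all folded $\Lam$ is thin. Let $E$ consist of this union and the boundaries of the semialgebraic sets $\{\Pi\,|\,\lead\ge0\}$ and $\{\Pi\,|\,\lead\text{ is convex}\}$. Let $\Pi\notin E$.

If $\lead$ takes a negative value, then $\Pi$ has no minorant in $P_2$. So it has no canonical form, and all three statements hold. Note that a convex form of degree $d$ is nonnegative, since its gradient vanishes at $0$.

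Otherwise $\lead\ge\eps|x|^d$ for some $\eps>0$, by the choice of $E$. Theorem \ref{univ} gives a regular form with $n+1$ measures. Consider any canonical form with $m\le n$. Its operator is not folded because $\Pi\notin E$, and in particular $m=n$. The function $V\circ\Lam=\Pi-q$ satisfies (\ref{growth}), so $\Lam$ is affine by Lemma \ref{unfold}. This proves statement 1.

If such a form exists, then $\Pi-q$ is convex, and so is $\lead(x)=\lim_{t\to\infty}t^{-d}(\Pi-q)(tx)$. Conversely, if $\lead$ is convex, then $\lead-\eps|x|^d$ is convex for some $\eps>0$, again by the choice of $E$. Then $\nabla^2\Pi\succ0$ outside a ball, and (\ref{lin}) is a regular form with $n$ measures. This proves statement 2. Statement 3 follows from statement 2 and (\ref{dm}).
\end{proof}

\begin{remark}\rm
For $n\ge2$ the value $n+1$ occurs on a nonempty open set. Indeed, $x_1^2x_2^{d-2}$ is not convex, so for small $\eps>0$ all forms near $x_1^2x_2^{d-2}+\eps|x|^d$ are positive definite and not convex. In the range of Theorem \ref{rigid}, nonlinear operators add only a thin set of polynomials to those covered by (\ref{lin}). Particular models, such as double-well potentials with few measures, lie in that thin set.
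\end{remark}

\begin{remark}[Exceptional Quartics]\label{exc}\rm
Statement 1 of Theorem \ref{rigid} is false for $d=4$ and $n\le2$. For $n=1$, every $\Pi\in P_4^+$ is the square of a quadratic modulo $P_2$. For $n=2$, write $\lead=|Q_1+iQ_2|^2$ with real quadratic forms $Q_1,Q_2$, where $Q_1+iQ_2$ collects the two roots of $\lead(\cdot,1)$ in the upper half-plane. Then $Q_1$ and $Q_2$ are coprime. The map $(\ell_1,\ell_2)\mapsto2Q_1\ell_1+2Q_2\ell_2$ on pairs of linear forms is thus injective, and hence onto the four-dimensional space of cubic forms. So every $\Pi\in P_4^+$ equals $(Q_1+\ell_1)^2+(Q_2+\ell_2)^2$ modulo $P_2$ for suitable $\ell_1,\ell_2$.
\end{remark}

\section{Polynomial Canonical Forms}

The function $V$ of Theorem \ref{univ} is not a polynomial even when $\Pi$ is. Since every polynomial is a difference of convex polynomials \cite{AH}, one might hope to replace $V$ by a convex polynomial of high degree. We show that high degree does not help.

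Call an operator \emph{reduced} if $\Lam=(\ell_1,\dots,\ell_r,\lambda_1,\dots,\lambda_k)$, where the $\ell_i$ are independent linear forms and the $\lambda_j\in P_2$ have independent quadratic parts $Q_j$. Every operator with $m$ measures is an affine function of a reduced one with $r+k\le m$, and this affine function can be absorbed into $V$. We write $V=V(y,\eta)$ with $y\in\R^r$ and $\eta\in\R^k$, and give weight $1$ to each $y_i$ and weight $2$ to each $\eta_j$.

\begin{lemma}\label{weight}
Let $d>2$, and let $\Pi=V\circ\Lam+q\in P_d$ be a polynomial form with $\Lam$ reduced. Then all monomials of $V$ have weight at most $d$. The part $V_d$ of weight $d$ is convex and nonnegative, and $\lead=V_d(\ell,Q)$.
\end{lemma}

\begin{proof}
Let $w$ be the larger of $d$ and the greatest weight in $V$. The part of weight $w$ is the locally uniform limit $V_w(y,\eta)=\lim_{t\to\infty}t^{-w}V(ty,t^2\eta)$, so it is convex. It has no constant or linear terms because $w>2$, so it is nonnegative. Moreover,
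\[
V_w(\ell(x),Q(x))=\lim_{t\to\infty}t^{-w}\,\Pi(tx).
\]
If $w>d$, then this limit is zero, and $V_w$ vanishes on the convex hull of the range of $(\ell,Q)$. This hull has interior points, since $1$, the $\ell_i$ and the $Q_j$ are independent. So $V_w=0$, contrary to the choice of $w$. Hence $w=d$.
\end{proof}

\begin{theorem}[Structure of Quartics]\label{struct}
A polynomial $\Pi\in P_4$ satisfies $m_{\rm pol}(\Pi)\le m$ if and only if
\begin{equation}\label{cs}
\Pi=g(\ell_1,\dots,\ell_r)+q_1^2+\dots+q_k^2+q_0,\qquad r+k\le m,
\end{equation}
where the $\ell_i$ are linear forms, $q_0,\dots,q_k\in P_2$, and $g$ is a convex polynomial of degree at most $4$. For a polynomial form with a reduced operator, $r$ and $k$ can be taken from that operator.
\end{theorem}

\begin{proof}
The identity (\ref{cs}) is a polynomial form with $r+k$ measures. Conversely, take a polynomial form with a reduced operator. By Lemma \ref{weight},
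\[
V(y,\eta)=g_0(y)+\sum_jM_j(y)\,\eta_j+\la\eta,C\eta\ra,\qquad\deg g_0\le4,\quad\deg M_j\le2,\quad C\succeq0.
\]
The matrix $\nabla^2g_0(y)+\sum_j\eta_j\nabla^2M_j$ is positive semidefinite for every $\eta\in\R^k$, so each $M_j$ is affine. After a linear change of $\eta$ we have $\la\eta,C\eta\ra=\eta_1^2+\dots+\eta_{k'}^2$ with $k'\le k$. For $j>k'$, the diagonal entry of $\nabla^2V$ belonging to $\eta_j$ is zero. Its whole row is then zero, so $M_j$ is constant. Completing squares gives
\[
V=g(y)+\sum_{j\le k'}\bigl(\eta_j+\half M_j(y)\bigr)^2+\sum_{j>k'}M_j\eta_j.
\]
Here $g$ is convex, being the restriction of $V$ to an affine subspace. This yields (\ref{cs}), with $q_j=0$ for $j>k'$.
\end{proof}

A finite value of $m_{\rm pol}$ is at most $N=n(n+3)/2$, because the operator can be reduced. The next theorem shows that the order $n^2$ is attained, and it settles the quartic case of rigidity for polynomial forms.

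\begin{theorem}[Polynomial Forms]\label{poly}
\begin{enumerate}
\item Let $d\ge4$ be even. Every $\Pi\in P_d^+$ has a polynomial canonical form if and only if $n=1$, or $d=4$ and $n\le3$. In all other cases $m_{\rm pol}=\infty$ on a nonempty open subset of $P_d^+$.
\item For $n\ge2$, we have $n^2/12\le m_{\rm pol}<\infty$ on a nonempty open subset of $P_4^+$.
\item For $n\ge3$ and generic $\Pi\in P_4$, every polynomial form with $m\le n$ has $m=n$ and is geometrically linear.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two observations on quartics.

First, suppose that $\lead$ has a positive definite Gram matrix, that is, $\lead=\sum_jQ_j^2$ where the $Q_j$ are a basis of the quadratic forms. The cubic part of $\Pi$ can then be written as $2\sum_jQ_j\ell_j$ with linear forms $\ell_j$. So $\Pi\equiv\sum_j(Q_j+\ell_j)^2\pmod{P_2}$, and $m_{\rm pol}(\Pi)<\infty$. Having a positive definite Gram matrix is an open condition. It holds for $p+\eps|x|^4$ whenever $p$ is a sum of squares and $\eps>0$.

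Second, let $\mathcal C_k$ be the set of sums of a convex quartic form and $k$ squares of quadratic forms. All summands are nonnegative and hence bounded by their sum, so $\mathcal C_k$ is closed. If (\ref{cs}) holds, then $\lead\in\mathcal C_k$. If $p\in\mathcal C_k$ vanishes on a basis of $\R^n$, then its convex summand vanishes on the symmetric convex hull of that basis, and so it is zero.

\begin{itemize}
\item Proof of statement 1.
\end{itemize}
For $n=1$, use (\ref{lin}). For $d=4$ and $n\le3$, the form $\lead-\eps|x|^4$ is nonnegative for small $\eps>0$. It is a sum of squares by Hilbert's theorem \cite{H}, and the first observation applies.

In each remaining case we give a nonnegative form $p$ outside a closed set that contains the leading forms of all $\Pi$ with $m_{\rm pol}(\Pi)<\infty$. For small $\eps>0$, the polynomials with leading form near $p+\eps|x|^d$ then form the required open set.

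For $d=4$ and $n\ge4$, take the closed set $\mathcal C_N$ and the Choi--Lam form
\[
p=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4.
\]
This form is nonnegative and is not a sum of squares \cite{CL}. It vanishes at $(1,1,1,1,0,\dots,0)$ and at every coordinate vector except the fourth. These vectors form a basis, so $p\notin\mathcal C_N$.

For $d\ge6$ and $n\ge2$, let $\nu(x)$ list all monomials of degree $1$ and $2$. This operator is reduced, and every operator is an affine function of it. By Lemma \ref{weight}, the leading forms in question belong to the set $\mathcal K$ of forms $V_d\circ\nu$, where $V_d$ is a convex nonnegative polynomial all of whose monomials have weight $d$. On the convex body $\conv\nu(\B_1)$ we have $0\le V_d\le\max_{\B_1}V_d\circ\nu$. This bounds the coefficients of $V_d$ in terms of $V_d\circ\nu$, so $\mathcal K$ is closed. Take
\[
p=x_1^2x_2^2(x_1-x_2)^2\,|x|^{d-6}.
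\]
No nonzero element of $P_2$ vanishes on three distinct hyperplanes, so $\conv\nu(\{p=0\})$ has interior points. If $p=V_d\circ\nu\in\mathcal K$, then $V_d$ vanishes on this set, and hence identically. This is impossible, so $p\notin\mathcal K$.

\begin{itemize}
\item Proof of statement 2.
\end{itemize}
We count dimensions as in \cite{CLR}. Let $k$ be the largest integer less than $n^2/12$, and let $L$ be the span of the monomials $x_ix_j$ with $i<j$. The sums of squares of elements of $L$ form a convex cone. Its span is generated by the quartic monomials with all exponents at most $2$, so the cone has dimension
\[
\binom n2+3\binom n3+\binom n4=\binom n2\frac{n^2+7n-6}{12}>k\dim L.
\]
Hence it contains a form $p$ that is not a sum of $k$ squares from $L$.

The form $p$ vanishes at the coordinate vectors. If $p\in\mathcal C_k$, then its convex summand is zero, and the $k$ quadratic forms also vanish at the coordinate vectors, so they lie in $L$. Therefore $p\notin\mathcal C_k$. By the two observations and Theorem \ref{struct}, for small $\eps>0$ every $\Pi$ with $\lead$ near $p+\eps|x|^4$ satisfies $k<m_{\rm pol}(\Pi)<\infty$.

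\begin{itemize}
\item Proof of statement 3.
\end{itemize}
Suppose that a polynomial form with $m\le n$ has $m<n$ or is not geometrically linear. After adding a zero square or unused linear forms if necessary, we obtain (\ref{cs}) with $1\le k\le n$ and $r=n-k$. Let
\[
\gamma(n)=\dim P_4/P_2=n(n+1)(n+2)(n+7)/24.
\]
We count parameters modulo $P_2$. The span of the $\ell_i$ contributes $k(n-k)$, and $g$ contributes $\gamma(n-k)$. The constant terms of the $q_j$ can be dropped. The sum of squares is then given by a positive semidefinite $N\times N$ matrix of rank at most $k$, which contributes $kN-\binom k2$. So these $\Pi$ lie in a semialgebraic set of codimension at least
\[
\beta(k)=\gamma(n)-\gamma(n-k)-k(n-k)-kN+\binom k2.
\]
The second differences of $\gamma$ on the nonnegative integers are at least $5$, and those of $\binom k2-k(n-k)$ equal $3$. Hence $\beta$ is concave on $\{0,\dots,n\}$. Since $\beta(0)=0$ and $\beta(n)=\binom{n+1}{4}>0$ for $n\ge3$, we get $\beta(k)>0$ for $1\le k\le n$.
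\end{proof}

\section{Application}

Lemma \ref{unfold} also gives explicit examples. For $n\ge2$, consider
\[
\Pi_\eps(x)=(|x|^2-1)^2+10\,x_1^2x_2^2+\eps\sum_{i=1}^n2^{-i}\arctan x_i.
\]
For $\eps=0$ there is a regular form with the two measures $|x|^2$ and $x_1x_2$. When $n=2$, this is the strong case $m=n$ of \cite{GW}. We claim that
\[
m_*(\Pi_\eps)=n+1\qquad\text{for every }\eps\ne0.
\]

The upper bound follows from Theorem \ref{univ}. For the lower bound, let $\Pi_\eps=V\circ\Lam+q$ with $m\le n$, and suppose that $\Lam(c+h)=\Lam(c-h)$ for some $h\ne0$. By (\ref{mid}), $(\Pi_\eps-q)(c+th)$ is even in $t$. Hence
\[
\varphi(t)=\sum_{i=1}^n2^{-i}\bigl[\arctan(c_i+th_i)-\arctan(c_i-th_i)\bigr]
\]
is a polynomial in $t$. It is bounded and odd, so it is zero. But its limit as $t\to\infty$ is $\pi\sum_i2^{-i}\operatorname{sign}h_i$, which is nonzero because the first nonzero term dominates the rest. Therefore $\Lam$ is injective, and so it is not folded.

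By Lemma \ref{unfold} with $d=4$, the operator $\Lam$ is affine. Then $\Pi_\eps-q$ is convex, and so is its scaling limit $|x|^4+10x_1^2x_2^2$. On the line $(1+t,1-t,0,\dots,0)$ this form equals $14-12t^2+14t^4$, which is not convex. This proves the claim.

Thus an arbitrarily small bounded analytic perturbation raises the least dual dimension from at most $2$ to $n+1$. By (\ref{dm}), no regular canonical form of the perturbed problem has a double-min pair.

\section{Concluding Remarks}

Every $C^2$ function with a quadratic minorant has a regular canonical form with $m=n+1$, which falls under the weak case of the triality theory. For generic polynomials of even degree $d\ge6$, or of degree $4$ with $n\ge40$, the strong case $m=n$ is available only with an affine operator and only when the leading form is convex. The weak double-min duality of \cite{GW} therefore cannot be replaced by the strong one in general, even if a new canonical transformation is chosen for each problem.

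Our lower bound leaves one range undecided, namely quartics with $3\le n\le39$ and a general convex $V$. Remark \ref{exc} shows that rigidity fails for $n\le2$, and Theorem \ref{poly} proves it for all $n\ge3$ when $V$ is a polynomial. The threshold $40$ comes from the estimates in Lemma \ref{four}, and we do not expect it to be sharp. It also remains open where the largest finite value of $m_{\rm pol}$ on quartics lies between $n^2/12$ and $n(n+3)/2$.

\end{document}
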